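# Solving Zero-Sum Games without Paying for Dominated Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative solvers for two-player zero-sum games learn from the loss vectors that the players' strategies induce. Predictive solvers converge at rate $O(1/T)$, but the standard bound is proportional to the payoff range $M$, which one dominated action can make arbitrarily large. PDCFR+ discounts early regrets to soften this effect. This work studies whether the effect can be removed. We give a randomized algorithm that solves any matrix game to accuracy $\epsilon$ from $\tilde O(1+\lambda/\epsilon)$ loss vectors. Here $\lambda$ is what an equilibrium strategy would lose if the opponent saw its action, and $M$ enters only through logarithms. The quantity $\lambda$ is at most the payoff range left after iterated removal of dominated actions, whatever the number of rounds and the margins. Randomization is necessary: even when $\lambda=0$, every deterministic algorithm needs $\Omega((M/\epsilon)^{1/3})$ loss vectors. For extensive-form games, we give discounted predictive dynamics whose $1/T$ term depends on the payoffs only through the reduced game.

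## 1 Introduction

Large two-player zero-sum games are usually solved by self-play. Each player evaluates its actions against the opponent's current strategy and adjusts its own. Counterfactual regret minimization (CFR) [Zinkevich et al., 2007] is the standard method of this kind. Two of its most effective refinements are discounting [Brown and Sandholm, 2019] and prediction [Farina et al., 2021].

The theory of prediction is well developed. Mirror prox and optimistic Online Mirror Descent (OMD) converge at rate $O(1/T)$ [Nemirovski, 2004; Rakhlin and Sridharan, 2013]. Several predictive forms of regret matching now attain this rate [Farina et al., 2023; Zhang et al., 2025; Nguyen et al., 2026], and the payoff scale need not be known [Tsuchiya et al., 2026].

These guarantees still charge for payoffs that no sensible player ever meets. Xu et al. [2024] showed how much this can matter. They add one iteratively dominated action per player to a $2\times2$ game, and Predictive CFR+ slows down sharply. Their algorithm PDCFR+ combines prediction with increasing weights and recovers quickly in experiments. Its bound, however, still contains the large regrets that those actions create. Dominated actions do not change the value of a game, so it is natural to ask: *can self-play converge as fast as if they were absent?*

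We answer this question for matrix games, up to logarithmic factors, and give a partial answer for extensive-form games:

- We show that no weighting sequence makes PDCFR+ immune to iteratively dominated actions. It needs $\Omega(\sqrt{M/\epsilon})$ iterations on games that reduce to a single entry (Theorem 1).
- We show that every deterministic algorithm needs $\Omega((M/\epsilon)^{1/3})$ loss vectors on games with a pure equilibrium (Theorem 2).
- Our main result is a randomized algorithm that needs only $\tilde O(1+\lambda/\epsilon)$ loss vectors (Theorem 4). It therefore matches the guarantee of optimistic OMD on the reduced game without knowing that game. On games with a pure equilibrium its cost is polylogarithmic, which separates randomized from deterministic solvers exponentially.
- In extensive-form games, we prove that discounting and prediction with a barrier regularizer make the dependence on $M$ logarithmic. The price is a polynomial factor in the game size and an additive term linear in the number of elimination rounds (Theorem 5).

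## 2 Preliminaries

### 2.1 Games and Feedback

Player 1 picks $x\in\Delta^n$ to minimize $x^\top Ay$, and player 2 picks $y\in\Delta^m$ to maximize it. The **value** is $v$, and $M$ is a known upper bound on $\max A_{ij}-\min A_{ij}$. The **gap** of a profile, which is twice its exploitability, is
$$\operatorname{gap}(x,y)=\max_j(A^\top x)_j-\min_i(Ay)_i .$$

A **query** submits a strategy of one player and returns $Ay$ or $A^\top x$. This is the feedback that CFR obtains from a tree traversal, and it can be far cheaper than listing the entries of $A$. A product with a signed vector costs two queries. Arithmetic is exact.

The operations $|\cdot|$, $\exp$, $\max$ and $\odot$ act entrywise, and $C^-=\max\{-C,0\}$. The notation $\tilde O$ hides powers of $\log(nmM/\epsilon)$.

### 2.2 Dominance and Exposure

An **elimination round** removes some actions of one player. For each removed action, some mixture of the kept actions must be at least as good against every surviving action of the opponent. Ties are allowed. Any $k$ rounds leave a **reduced game**, whose payoff range we denote by $L$.

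The **exposure** of the game is $\lambda=\max\{\lambda_1,\lambda_2\}$, where
$$\lambda_1=\min_{x^*\text{ optimal}}\sum_i x_i^*\max_jA_{ij}-v,\qquad 
\lambda_2=v-\max_{y^*\text{ optimal}}\sum_j y_j^*\min_iA_{ij}.$$
It is the extra loss from revealing one's sampled action before the opponent moves.

**Proposition 1.** *Every reduced game has value $v$, and $\lambda\le L$. If the game has a pure equilibrium, then $\lambda=0$.*

The example of Xu et al. has utilities $((1,0,5),(0,2,0),(0,0,100))$. Its range is $100$, while $L=2$ and $\lambda=2/3$.

### 2.3 Existing Guarantees

The closest result is due to Diakonikolas and Kornowski [2026]. They solve games with nonnegative payoffs to relative error $\kappa$ with $\tilde O(1/\kappa)$ products, however large the entries are. This continues the work on width-independent packing and covering [Luby and Nisan, 1993; Allen-Zhu and Orecchia, 2015]. When both players have dominated actions, large payoffs of both signs occur and can cancel in every product, so nonnegativity is lost.

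Learning algorithms that eliminate dominated actions have bounds that depend on the number of rounds and on the dominance margin [Wu et al., 2022; Wang et al., 2023]. Kornowski and Shamir [2025] prove polynomial lower bounds for deterministic algorithms on general matrix games. Table 1 summarizes the comparison.

| Result | Games | Queries for gap $\epsilon$ |
|---|---|---|
| Mirror prox, optimistic OMD | all | $\tilde O(M/\epsilon)$ |
| Karmarkar et al. [2026] | all | $\tilde O((M/\epsilon)^{2/3})$ |
| Diakonikolas and Kornowski [2026] | $A\ge0$ | $\tilde O(1+v/\epsilon)$ |
| **Theorem 4** (randomized) | all | $\tilde O(1+\lambda/\epsilon)$ |
| **Theorem 2** (deterministic) | $\lambda=0$ | $\Omega((M/\epsilon)^{1/3})$ |

*Table 1: Query bounds for matrix games.*

## 3 Limits of Weighting in the Presence of Dominated Actions

Call an algorithm **label-blind** if every strategy it queries or outputs gives equal probability to actions whose past losses are identical. On matrix games this covers CFR, CFR+, DCFR, PCFR+ and PDCFR+ from the uniform start. It covers simultaneous and alternating updates, and all weighting sequences for regrets and averages, even sequences tuned to the game.

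Consider the game ***Chain (N)***, with actions $0,\dots,N$ for each player. Its nonzero entries are
$$A_{ii}=M/2\quad(1\le i\le N),\qquad A_{i+1,i}=-M/2\quad(1\le i<N).$$
Row 0 dominates row 1, then column 0 dominates column 1, and so on. After $2N$ rounds one entry remains, so $L=0$. All proofs are in Appendix A.

**Theorem 1.** *After $T$ queries on Chain $(2T+1)$, the output of any label-blind algorithm has gap at least $M/(8(T+1)^2)$.*

In the middle of the chain the large payoffs cancel, so those actions look exactly like action 0. An adversary can arrange such cancellation against any deterministic algorithm.

**Theorem 2.** *For every deterministic algorithm making $T$ queries, there is a game with $(T+2)^2$ actions per player, payoff range at most $M$ and a pure equilibrium, on which its output has gap at least $M/(2(T+2)^3)$.*

## 4 Solving Games at the Scale of Their Exposure

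Random queries reveal cancellation. For $q\ge0$, multiply a matrix $C$ by $q\odot g$, where $g$ has independent Cauchy entries. Medians of $O(\gamma^{-2}\log(1/p))$ such products give an estimate with
$$|C|q\ \le\ \operatorname{Est}(|C|q)\ \le\ (1+\gamma)|C|q. \tag{1}$$
Each coordinate fails with probability at most $p$ (Lemma 1). The same holds for $C^\top$.

We first treat a covering problem with a signed matrix $C\in[-W,W]^{n\times m}$, where $W\ge1$. A row is **clean** if it is nonnegative. The algorithm is not told which rows are clean. For an accuracy $\kappa\in(0,1]$, set
$$\Lambda=40+4\ln\frac{nmW}{\kappa},\quad \delta=\frac1{700\Lambda},\quad H=\frac1\delta,\quad \sigma=6\delta,\quad\gamma=\frac\delta3,$$
$$\alpha=\frac1{50},\quad\eta=\frac\delta{10},\quad\xi=\frac{\kappa}{50nmW},\quad T=\Big\lceil\frac{\Lambda}{\eta\kappa}\Big\rceil .$$

Algorithm 1 keeps unnormalized strategies $u$ and $y$. Deleting row $i$ sets $u_i=0$ permanently. Each column has a level $h_j$, which is a discounted record of its **stakes** $(|C|^\top u)_j$. Its regrets receive the weight $w_j=H/h_j$. Write
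$$a(y)=\alpha\big(C(w\odot y)-\mathbf 1\big),\qquad b(u)=\eta\, w\odot(\mathbf 1-C^\top u).$$

> **Algorithm 1: Screened predictive weights**
>
> Start with $u=\xi\mathbf 1$, $y=\xi\mathbf 1$, $h=H\mathbf 1$, $w=\mathbf 1$. For $t=1,\dots,T$:
>
> 1. **Screen rows.** Delete every row with $\operatorname{Est}(|C|(w\odot y))_i>8$.
> 2. **Screen columns.** Let $J$ be the set of all columns, and repeat:
>    - Keep in $J$ only those $j$ with $\operatorname{Est}(|C|^\top u)_j-(C^\top u)_j>2\delta h_j$. Stop if $J$ is empty.
>    - Set $q_j=1/h_j$ on $J$ and $q_j=0$ elsewhere. Delete every row with $\operatorname{Est}(|C|q)_i>(1+\gamma)(Cq)_i$.
> 3. **Reweight.** Set $h\leftarrow\max\{H+(1-\sigma)(h-H),\ \operatorname{Est}(|C|^\top u)\}$ and $w_j\leftarrow H/h_j$.
> 4. **Predict.** Set $\tilde u^t=u\odot\exp a(y)$ and $\tilde y=y\odot\exp b(u)$.
> 5. **Update.** Set $u\leftarrow\max\{\xi,\ u\odot\exp a(\tilde y)\}$ on the undeleted rows, and $y\leftarrow y\odot\exp b(\tilde u^t)$.
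>
> **Output** $\bar u=\frac1T\sum_t\tilde u^t$.

Lines 4 and 5 are an entropic extragradient step [Nemirovski, 2004], with a floor in the spirit of Herbster and Warmuth [1998]. Lines 1–3 keep this step stable at a size that depends on $W$ only logarithmically.

Deleting a row can uncover negative entries that it used to mask, and the resulting cascade can be very long. The algorithm does not follow the cascade to its end, because line 2 compares with the stakes recorded *before* the deletions. A column whose stakes were large has been covered many times over. That surplus pays for the negative entries uncovered later. This is why the number of elimination rounds never appears in the bound.

**Theorem 3.** *Assume that all estimates satisfy (1). Then Algorithm 1 uses $O(\Lambda^3/\kappa)$ estimates and exact products. If some $u^*\in\Delta^n$ supported on clean rows satisfies $C^\top u^*\ge\mathbf 1$, then*
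$$C^\top\bar u\ge(1-\kappa)\mathbf 1,\qquad\|\bar u\|_1\le1+2\kappa .$$

With access to the entries, one could discard the unclean rows and apply the solver of Diakonikolas and Kornowski [2026]. Theorem 3 needs only products.

To apply it to a game, fix a target $\tau$ and a scale $\rho$. Make a copy $(i,s)$ of each row for $s=0,\dots,\max\{0,\lceil\log_2(M/\rho)\rceil\}$, add a column 0, and set
$$C_{(i,s),j}=1-2^{-s}\,\frac{A_{ij}-\tau}{\rho},\qquad C_{(i,s),0}=\frac23+2^{-s}. \tag{2}$$
A product with $C$ or $C^\top$ costs one product with $A$ or $A^\top$. Player 1's candidate is the normalization of $x_i=\sum_s2^{-s}\bar u_{(i,s)}$, if this vector is nonzero. Player 2 does the same with $-A^\top$ and $-\tau$.

The full solver starts from any profile and works in phases until the gap is at most $\epsilon$. At the start of a phase, let $g$ be the gap and let $\tau$ be the midpoint of $[\min_i(Ay)_i,\ \max_j(A^\top x)_j]$. For $\kappa=2^{-5},2^{-6},\dots$, compute both candidates with $\rho=g/(48\kappa)$ and $W=2+M/\rho$. Each player keeps its candidate if it improves that player's worst-case payoff. The phase ends when the gap is at most $3g/4$.

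**Theorem 4 (main result).** *Let $0<\epsilon\le M$, $0<p\le1/2$ and $\ell=\ln(2nmM/(\epsilon p))$. On every matrix game, with probability at least $1-p$, the solver returns a profile with gap at most $\epsilon$ after*
$$O\big((\lambda/\epsilon+\ell)\,\ell^6\big)$$
*queries, with $O((n+m)\ell)$ further operations per query. In particular, $\tilde O(1+L/\epsilon)$ queries suffice for the range $L$ of any reduced game, and $O(\ell^7)$ suffice if the game has a pure equilibrium.*

The solver is not given $\lambda$, $L$, $v$ or an elimination order. The theorem assumes no dominance margin and no uniqueness of the equilibrium.

## 5 Discounted Predictive Dynamics for Extensive-Form Games

Now let $\mathcal X$ and $\mathcal Y$ be the sequence-form strategy spaces of a game with perfect recall, with $d$ sequences in total and payoff matrix $A$. Dominance, $L$ and $M$ refer to the expected payoffs of pure strategies. The query bound of Theorem 4 applies to the normal form, but the solver would store exponentially many weights. The dynamics of this section are deterministic and store $O(d)$ numbers.

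For $z=(x,y)\in\mathcal Z=\mathcal X\times\mathcal Y$, define
$$Fz=(Ay,-A^\top x),\qquad\psi(z)=-\sum_{i=1}^d\ln z_i,\qquad 
B_\theta(\bar z)=\operatorname*{argmin}_{z\in\mathcal Z}\ \theta\langle F\bar z,z\rangle+\psi(z).$$
Each player computes its part of $B_\theta$ from its own averaged losses.

Start with $\bar z=\operatorname{argmin}_{\mathcal Z}\psi$ and $\theta=1/(80M)$. In each epoch, set $\beta=1/(16(\theta L+kd))$ and repeat the following update $\lceil12/\beta\rceil$ times:
$$\bar z\leftarrow(1-\beta)\bar z+\beta\,B_\theta\big((1-\beta)\bar z+\beta B_\theta(\bar z)\big). \tag{3}$$
Then multiply $\theta$ by $1+1/(40\sqrt d)$. The inner call in (3) is the prediction, and $1-\beta$ is the discount. One iteration costs four queries.

**Theorem 5.** *Suppose that at most $k$ elimination rounds, $k\ge1$, leave a game with payoff range at most $L$. Then $\operatorname{gap}(\bar z)\le3d/\theta$ at the end of every epoch. Hence any gap $\epsilon\le M$ is reached after*
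$$O\Big(d^{3/2}\Big(\frac L\epsilon+k\log\frac{dM}\epsilon\Big)\Big)$$
*iterations.*

This is a guarantee for the dynamics and not a competitive query bound, since $O(d)$ queries determine the whole game. By Theorem 1, label-blind dynamics cannot avoid a term linear in $k$.

## 6 Conclusions and Future Research

This work shows that the payoffs of iteratively dominated actions affect the cost of solving a matrix game only through logarithms. Reweighting the iterations of a CFR variant cannot achieve this. Random probes combined with action-dependent weights can.

Our constants and logarithmic factors are large, and we report no experiments. The main open problem is an efficient sequence-form version of Theorem 4, which would remove $k$ from Theorem 5. We also do not know whether the exponent of $\lambda/\epsilon$ can be lowered, or whether Theorem 2 holds for games that reduce to a single entry.

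## A Proof of Theorems

### A.1 Proof of Proposition 1

Let $I\times J$ be the reduced game. The rows in $I$ survive every round. By backward induction over the rounds, every column $j$ therefore has a mixture $y^j$ on $J$ with $A_{ij}\le(Ay^j)_i$ for all $i\in I$.

Hence an optimal strategy $x^*$ of the reduced game secures the reduced value against all columns. The same holds for player 2, so the reduced value is $v$ and $x^*$ is optimal in the full game. For $i\in I$ we also get $\max_jA_{ij}\le\max_{j\in J}A_{ij}\le v+L$. Thus $\lambda_1\le L$, and symmetrically $\lambda_2\le L$.

At a pure equilibrium $(i,j)$, the maximum of row $i$ and the minimum of column $j$ both equal $v$. Hence $\lambda=0$. ∎

### A.2 Proof of Theorem 1

Let $N=2T+1$ and $x_{N+1}=0$. Then $(A^\top x)_j=\frac M2(x_j-x_{j+1})$ for $j\ge1$, and $(Ay)_i=\frac M2(y_i-y_{i-1})$ for $i\ge2$.

We claim that after $t$ queries, actions $0$ and $t+1,\dots,N-t$ of both players have only had loss zero. This is vacuous for $t=0$. If it holds for $t$, the next queried strategy is constant on these actions, and the two formulas give the claim for $t+1$.

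The output therefore has $x_0=x_{T+1}$. Let $g=\max_j(A^\top x)_j\ge0$, which is at most the gap because row 0 is zero. From $x_j-x_{j+1}\le2g/M$ we get $x_j\le2Ng/M$ for all $j\ge1$, and hence also for $j=0$. Summing gives $1\le2N(N+1)g/M\le8(T+1)^2g/M$. ∎

### A.3 Proof of Theorem 2

We use a resisting oracle [Nemirovski and Yudin, 1983]. Let $n=(T+2)^2$, and reserve $T+1$ disjoint blocks of $T+1$ columns each. Treat player 1's output as one more query. Player 1 then submits $x^1,\dots,x^K$, where $K\le T+1$ and $x^K$ is the output.

Put $p^0=0$. When $x^l$ arrives, choose two vectors.

- Choose $p^l\ge0$ with $\|p^l\|_1=n$ and $\langle p^l,x^s\rangle=1$ for all $s\le l$. The vector $\mathbf 1$ solves these $l+1$ equations, so we may take a basic solution with at most $l+1$ nonzero entries.
- Choose $b^l\ne0$ supported on block $l$ and orthogonal to the at most $T$ strategies that player 2 has submitted. Scale it so that $\max_jb^l_j=\|b^l\|_\infty=1$.

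Answer each query with the current matrix
$$A^l=\frac M{2n}\sum_{s\le l}(p^s-p^{s-1})(b^s)^\top,$$
and let $A=A^K$. All answers agree with $A$. Indeed, $\langle p^s-p^{s-1},x^l\rangle=0$ for $s>l$, and each $b^s$ is orthogonal to the earlier queries of player 2.

The entries of $A$ lie in $[-M/2,M/2]$. At most $(T+1)(T+2)<n$ rows and $(T+1)^2<n$ columns are nonzero. A zero row and a zero column form a pure equilibrium.

Finally, $\sum_l\langle p^l-p^{l-1},x^K\rangle=\langle p^K,x^K\rangle=1$, so some term is at least $1/(T+1)$. Some column in that block earns at least $M/(2n(T+1))$ against $x^K$, while the value is zero. ∎

### A.4 Proof of Theorem 3

Let $u^t,y^t$ be the vectors at the start of iteration $t$, and let $h^t,w^t$ be those set in its line 3. From Step 3 on, and in Step 1, symbols without a superscript refer to the state just after line 3. Sums over rows omit deleted rows. Abbreviate $a=a(y)$, $\tilde a=a(\tilde y)$, $b=b(u)$ and $\tilde b=b(\tilde u)$.

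**Step 1: All updates are small.** Line 3 gives $h^t\ge(1-\sigma)h^{t-1}$, so $w^t\le w^{t-1}/(1-\sigma)$. Together with line 1 and (1), this yields
$$(|C|(w\odot y))_i\le9,\qquad w_j(|C|^\top u)_j\le H \tag{4}$$
for all undeleted rows and all columns. Thus $|a_i|\le10\alpha\le\frac14$ and $|b_j|\le\eta(1+H)\le\frac14$. In turn,
$$|\tilde a_i|\le\alpha(9e^{1/4}+1)\le0.26,\qquad|\tilde b_j|\le\eta(1+e^{1/4}H)\le\tfrac14 .$$
Since $u_i\ge\xi$ on undeleted rows, line 5 increases $u$ by a factor of at most $e^{0.26}<2$. So every iteration starts with $|C|^\top u^t\le2h^{t-1}$. For $t=1$ this follows from $n\xi W\le1$.

**Step 2: Screening.** Consider line 2, where $h=h^{t-1}$, and let $N=(C^-)^\top u$. By (1) and Step 1, the quantity tested for column $j$ lies in $[2N_j,\ 2N_j+2\gamma h_j]$. A column that leaves $J$ has $N_j\le\delta h_j$, and later deletions preserve this. A column that stays has $N_j>(\delta-\gamma)h_j=2\gamma h_j$.

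A clean row has $(|C|q)_i=(Cq)_i$, so line 2 never deletes it. Any surviving row satisfies
$$2(C^-q)_i=(|C|q)_i-(Cq)_i\le\gamma(|C|q)_i .$$
After the deletions we therefore have
$$\sum_{j\in J}\frac{N_j}{h_j}=\langle u,C^-q\rangle\le\frac\gamma2\sum_{j\in J}\frac{(|C|^\top u)_j}{h_j}\le\gamma|J| .$$
So $|J|$ at least halves in the next pass, and the loop makes $O(\Lambda)$ passes. As $T=O(\Lambda^2/\kappa)$, the bound on estimates and products follows.

At the end of line 2 we have $N\le\delta h^{t-1}$. Let $c^t=C^\top\tilde u^t$. Using $e^{1/4}/(1-\sigma)\le2$ and $1\le\delta h_j^t$, we obtain
$$((C^-)^\top\tilde u^t)_j\le2\delta h_j^t,\qquad 1-c^t_j\le3\delta h^t_j,\qquad\tilde b_j\le3\eta. \tag{5}$$

**Step 3: A potential.** Suppose that no clean row has been deleted so far, and define
$$\Phi=\frac1\alpha\sum_i(u_i-u_i^*\ln u_i)+\frac1\eta\sum_jy_j .$$
Since $\sum_iu_i^*\ln u_i\le\ln\|u\|_1\le\|u\|_1/2$, we have $\Phi\ge\|u\|_1+\|y\|_1$. Deleting an unclean row lowers $\Phi$. The floor in line 5 raises it by at most $n\xi/\alpha\le\kappa$.

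For $|s|,|\tilde s|\le0.26$, Taylor expansion around $s$ gives
$$e^{\tilde s}\le e^s+e^s(\tilde s-s)+(\tilde s-s)^2,\qquad 1\ge e^s-e^ss+s^2/3 .$$
Hence $e^{\tilde s}-1\le e^s\tilde s+(\tilde s-s)^2-s^2/3$. The multiplicative updates therefore change $\Phi$ by at most
$$\frac{\langle\tilde u-u^*,\tilde a\rangle}\alpha+\frac{\langle\tilde y,\tilde b\rangle}\eta
+\frac1\alpha\sum_iu_i\Big[(\tilde a_i-a_i)^2-\frac{a_i^2}3\Big]+\frac1\eta\sum_jy_j\Big[(\tilde b_j-b_j)^2-\frac{b_j^2}3\Big].$$

The first two terms sum to
$$1-\|\tilde u\|_1+\langle w\odot\tilde y,\ \mathbf 1-C^\top u^*\rangle\le1-\|\tilde u\|_1 .$$
For the others, note that
$$\tilde a_i-a_i=\alpha\sum_jC_{ij}w_jy_j(e^{b_j}-1),\qquad \tilde b_j-b_j=-\eta w_j\sum_iC_{ij}u_i(e^{a_i}-1).$$
Apply Cauchy–Schwarz with (4) and $(e^s-1)^2\le2s^2$, as in the local smoothness arguments for packing [Allen-Zhu and Orecchia, 2015]:
$$\frac1\alpha\sum_iu_i(\tilde a_i-a_i)^2\le18\alpha H\sum_jy_jb_j^2,\qquad
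\frac1\eta\sum_jy_j(\tilde b_j-b_j)^2\le18\eta H\sum_iu_ia_i^2 .$$
Because $18\alpha\eta H=0.036<1/3$, the negative terms absorb both sums. Thus
$$\Phi^{t+1}\le\Phi^t+1+\kappa-\|\tilde u^t\|_1. \tag{6}$$

Initially $\Phi^1=50(n\xi+\ln(1/\xi))+m\xi/\eta\le200\Lambda\le\kappa T$. Hence $\Phi^t\le3T$ for $t\le T+1$. Moreover, $3T/\xi\le2\cdot10^6\Lambda^2(nmW/\kappa)^2\le e^\Lambda$. It follows that
$$u_i^t,\ y_j^t\le\xi e^\Lambda. \tag{7}$$

**Step 4: Clean rows survive.** We argue by induction on $t$, so Step 3 is available up to the start of iteration $t$. Fix a clean row $i$ and put
$$P^t=\frac{(C(w^{t-1}\odot y^t))_i}{1-\sigma},\qquad Q^t=(C(w^t\odot y^t))_i .$$
The row is nonnegative, so $Q^t\le P^t$. By (5), $P^{t+1}\le e^{3\eta}Q^t/(1-\sigma)\le e^{7\delta}Q^t$. We claim that
$$P^t\le4\,(u_i^t/\xi)^{7\delta/\alpha}.$$
This holds for $t=1$ because $m\xi W\le1$. For the inductive step there are two cases.

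- If $Q^t\le3$, then $P^{t+1}\le4$, and the floor gives $u_i^{t+1}\ge\xi$.
- If $Q^t>3$, then $(C(w\odot\tilde y))_i\ge3e^{-1/4}>2$. So $u_i^{t+1}\ge e^\alpha u_i^t$, and the right side grows by a factor of at least $e^{7\delta}$.

By (7), $P^t\le4e^{7\delta\Lambda/\alpha}=4e^{1/2}<7$. The estimate in line 1 is therefore below 8, and the row is kept. Thus (6) and (7) hold throughout the run.

**Step 5: The output.** Summing (6) and using $\Phi\ge0$ gives $\|\bar u\|_1\le1+2\kappa$.

Fix a column and drop its index. By (7), its weighted regret satisfies
$$\sum_tw^t(1-c^t)=\frac1\eta\ln\frac{y^{T+1}}\xi\le\frac\Lambda\eta\le\kappa T. \tag{8}$$
It remains to bound the part of the regret that the weights leave out.

Call $t$ *fresh* if $h^t$ equals the estimate in line 3. At a fresh time, the column's entry of $|C|^\top\tilde u^t$ is at least $e^{-1/4}h^t/(1+\gamma)\ge3h^t/4$. By (5), $c^t\ge3h^t/4-4\delta h^t$. Therefore, at every time,
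$$1-c^t\le3\delta h^t-\tfrac12h^t\,\mathbb 1[t\text{ fresh}].$$

Let $f^t=h^t-H\ge0$, so that $1-w^t=f^t/h^t$. We have $f^0=0$, and $f^t=(1-\sigma)f^{t-1}$ whenever $t$ is not fresh. Hence $\sum_tf^t\le\sigma^{-1}\sum_{t\text{ fresh}}f^t$, and
$$\sum_t(1-w^t)(1-c^t)\le\Big(\frac{3\delta}\sigma-\frac12\Big)\sum_{t\text{ fresh}}f^t=0 .$$
Adding (8) gives $\frac1T\sum_tc^t\ge1-\kappa$. ∎

### A.5 Proof of Theorem 4

Assume first that all estimates satisfy (1). The target $\tau$ lies between the smallest and largest entries of $A$, so the entries of (2) are bounded by $W$.

**One run.** Suppose that $\tau\ge v$ and $\rho\ge\lambda_1$, and let $x^*$ attain $\lambda_1$. Let $s(i)$ be the least $s\ge0$ with $2^s\rho\ge\max_jA_{ij}-\tau$. Then row $(i,s(i))$ of (2) is clean. Every row of $A$ has $\max_jA_{ij}\ge v$, so
$$2^{s(i)}\le1+\frac{2(\max_jA_{ij}-v)}\rho,\qquad Z:=\sum_ix_i^*2^{s(i)}\le3 .$$

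Put $u^*_{(i,s(i))}=x_i^*2^{s(i)}/Z$. Then
$$(C^\top u^*)_j=1-\frac{(A^\top x^*)_j-\tau}{\rho Z}\ge1,\qquad(C^\top u^*)_0=\frac23+\frac1Z\ge1,$$
so Theorem 3 applies. For $x_i=\sum_s2^{-s}\bar u_{(i,s)}$, column 0 gives
$$\|x\|_1\ge1-\kappa-\tfrac23(1+2\kappa)\ge\tfrac14 .$$
Column $j$ gives $\sum_ix_i(A_{ij}-\tau)\le3\kappa\rho$. The normalized candidate thus concedes at most $\tau+12\kappa\rho=\tau+g/4$. The case $\tau\le v$, $\rho\ge\lambda_2$ is symmetric.

**All phases.** Once $\rho\ge\lambda$, one of the two cases applies and the gap falls to at most $3g/4$. A phase therefore ends with $1/\kappa\le\max\{32,96\lambda/g\}$. There are $O(\ell)$ phases. Their initial gaps exceed $\epsilon$ and decrease geometrically, so the sum of $1/\kappa$ over all runs is $O(\lambda/\epsilon+\ell)$.

Since $\lambda\le M$ and $\rho\ge2\epsilon/3$, every run has $\Lambda=O(\ell)$. Theorem 3 then bounds the number of estimates and exact products by $O((\lambda/\epsilon+\ell)\ell^3)$.

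**Probability.** The number of coordinates estimated up to the first failure is at most $e^{O(\ell)}$. Use fresh randomness for each estimate. By Lemma 1 and a union bound, $O(\gamma^{-2}\ell)=O(\ell^3)$ products per estimate make all of them accurate with probability at least $1-p$. This gives the query bound.

All vectors have length $O((n+m)\ell)$, which gives the operation count. The last two claims follow from Proposition 1. ∎

**Lemma 1** [Indyk, 2006]. *Let $g$ have independent standard Cauchy entries, and let $0<\gamma\le1$. For any fixed vector $r$, with probability at least $1-p$, the median of $O(\gamma^{-2}\log(1/p))$ independent copies of $|\langle r,g\rangle|$ lies in $(1\pm\gamma/3)\|r\|_1$.*

Taking $r=(C_{ij}q_j)_j$ and dividing by $1-\gamma/3$ gives (1).

### A.6 Proof of Theorem 5

The proof combines barrier path following [Nesterov and Nemirovski, 1994] with an extragradient estimate. Logarithmic regularizers were used for optimistic learning by Farina et al. [2022]. Dominance enters only through Lemma 2 below.

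The map $F$ is skew-symmetric, and $\operatorname{gap}(z)=\max_{z'\in\mathcal Z}-\langle Fz,z'\rangle$. Let $z_\theta=B_\theta(z_\theta)$ be the unique saddle point of the barrier-regularized game. Its optimality condition reads
$$\theta\langle Fz_\theta,z\rangle=\sum_i\big(z_i/z_{\theta,i}-1\big)\qquad(z\in\mathcal Z). \tag{9}$$
In particular, $\operatorname{gap}(z_\theta)\le d/\theta$.

For $h$ tangent to $\mathcal Z$, put $\|h\|^2=\sum_i(h_i/z_{\theta,i})^2$, and let $\|\cdot\|_*$ be the dual seminorm. If $\|h\|\le1$, then $z_\theta\pm h\in\mathcal Z$. Applying Lemma 2 to each block of $F$ gives
$$\beta\theta\|Fh\|_*\le\beta(\theta L+kd)\|h\|=\|h\|/16. \tag{10}$$

**A local potential.** Let $\mathcal B_\psi$ be the Bregman divergence of $\psi$, and define
$$E(q)=\max_{z\in\mathcal Z}\{-\langle q,z-z_\theta\rangle-\mathcal B_\psi(z\,\|\,z_\theta)\}.$$
Write the maximizer as $z=z_\theta+\zeta(q)$. Then $E$ is convex, $E(0)=0$ and $\nabla E=-\zeta$. With $r=\|\zeta(q)\|$, optimality gives
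$$\frac{r^2}{1+r}\le\langle\nabla\psi(z)-\nabla\psi(z_\theta),z-z_\theta\rangle\le r\|q\|_* . \tag{11}$$
So $r\le1/4$ on the ball $\|q\|_*\le1/5$.

The Hessian of $E$ at $q$ is the squared dual local norm at $z$. On this ball it lies between $(3/4)^2\|\cdot\|_*^2$ and $(5/4)^2\|\cdot\|_*^2$. Thus $E$ is $\frac12$-strongly convex and $2$-smooth there, and $\|q\|_*^2/4\le E(q)\le\|q\|_*^2$.

**One iteration.** Let $q=\theta F(\bar z-z_\theta)$, so that $B_\theta(\bar z)=z_\theta+\zeta(q)$. Update (3) becomes
$$q^\circ=(1-\beta)q,\qquad\tilde q=q^\circ+\beta\theta F\zeta(q),\qquad q^+=q^\circ+\beta\theta F\zeta(\tilde q).$$
If $\|q\|_*\le1/6$, then (10) gives $\|\tilde q\|_*\le\frac98\|q\|_*$ and $\|q^+\|_*\le\frac{73}{64}\|q\|_*$. All these points lie in the ball.

Skew-symmetry gives $\langle\nabla E(\tilde q),q^+-q^\circ\rangle=0$. Expanding $E$ around $\tilde q$ therefore yields
$$E(q^+)\le E(q^\circ)+\|q^+-\tilde q\|_*^2-\tfrac14\|\tilde q-q^\circ\|_*^2 .$$
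By (10), $\|q^+-\tilde q\|_*\le\frac18(\|\tilde q-q^\circ\|_*+\beta\|q\|_*)$. By convexity, $E(q^\circ)\le(1-\beta)E(q)$. Hence
$$E(q^+)\le(1-\beta)E(q)+\beta^2\|q\|_*^2/32\le(1-\beta/2)E(q).$$

**One epoch.** Suppose that an epoch starts with $\|q\|_*\le1/12$ and $\bar z\le3z_\theta$. Then $\|q\|_*\le1/6$ throughout, and $\|q\|_*\le e^{-3}/6<1/100$ at the end. Every point averaged into $\bar z$ is at most $\frac54z_\theta$, so the epoch also ends with $\bar z\le2z_\theta$.

At that time $z=B_\theta(\bar z)$ satisfies $z\ge\frac34z_\theta$. For every $z'\in\mathcal Z$, its optimality condition gives
$$\theta\langle F\bar z,z'-z_\theta\rangle=\sum_i\frac{z_i'-z_{\theta,i}}{z_i}\ge-\frac{4d}3 .$$
By (9), $\theta\langle F\bar z,z_\theta\rangle=-\theta\langle Fz_\theta,\bar z\rangle\ge-d$. Adding the two bounds gives $\operatorname{gap}(\bar z)\le3d/\theta$.

**Between epochs.** Let $\theta'$ be the next parameter, and put $s=\theta'Fz_\theta+\nabla\psi(z_\theta)$. On tangent vectors, $s$ equals $(1-\theta'/\theta)\nabla\psi(z_\theta)$. Since $\|\nabla\psi(z_\theta)\|_*\le\sqrt d$, we get $\|s\|_*\le1/40$.

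Optimality of $z_{\theta'}$ and skew-symmetry give
$$\langle\nabla\psi(z_{\theta'})-\nabla\psi(z_\theta),z_{\theta'}-z_\theta\rangle=-\langle s,z_{\theta'}-z_\theta\rangle .$$
As in (11), $\|z_{\theta'}-z_\theta\|\le1/39$. On tangent vectors, the new $q$ equals
$$(\theta'/\theta)q+s+\nabla\psi(z_{\theta'})-\nabla\psi(z_\theta).$$
Its dual norm at $z_{\theta'}$ is at most $\frac{40}{39}\big(\frac{1.025}{100}+\frac1{40}+\frac1{38}\big)<\frac1{12}$. Also $\bar z\le2z_\theta\le3z_{\theta'}$. The next epoch thus starts as required.

The same argument starts the first epoch. There $\bar z=z_0$ minimizes $\psi$, the term $(\theta'/\theta)q$ is absent, and $\|s\|_*\le\sqrt2M/(80M)\le1/40$.

Reaching $\theta\ge3d/\epsilon$ takes $O(\sqrt d\log(dM/\epsilon))$ epochs, whose parameters $\theta$ sum to $O(d^{3/2}/\epsilon)$. Each epoch has $O(\theta L+kd)$ iterations, and the bound follows. ∎

**Lemma 2.** *Under the assumption of Theorem 5, if $x\pm h\in\mathcal X$ and $y\pm h'\in\mathcal Y$, then $|h^\top Ah'|\le L+k\operatorname{gap}(x,y)$.*

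*Proof.* Let $G$ be the normal-form payoff matrix minus $v$. We first show, by induction on the number of rounds, that all mixed strategies $\mu,\nu$ satisfy
$$\mu^\top|G|\nu\le L+k\operatorname{gap}(\mu,\nu). \tag{12}$$
With no rounds, $|G_{ij}|\le L$.

Otherwise suppose, by symmetry, that the first round removes rows. By Proposition 1 the value is unchanged. Form $\mu'$ by replacing each removed row with its dominating mixture. Each replacement lowers the row entrywise, so the triangle inequality gives
$$\mu^\top|G|\nu\le\mu'^\top|G|\nu+(\mu-\mu')^\top G\nu\le\mu'^\top|G|\nu+\operatorname{gap}(\mu,\nu).$$
In the smaller game, $(\mu',\nu)$ has gap at most $\operatorname{gap}(\mu,\nu)$. The induction hypothesis now gives (12).

Choose mixed strategies $\mu_\pm$ and $\nu_\pm$ that realize $x\pm h$ and $y\pm h'$. Their midpoints $\mu,\nu$ realize $x,y$. Then
$$|h^\top Ah'|=\tfrac14\big|(\mu_+-\mu_-)^\top G(\nu_+-\nu_-)\big|\le\mu^\top|G|\nu,$$
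and (12) completes the proof. ∎
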